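# Sharp Schatten Class Thresholds for the Burke–Overton Trace Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(\epsilon)=N+\epsilon B+\cdots$ be an analytic perturbation of a nilpotent matrix. Burke and Overton proved that if the spectral abscissa is at most a constant times $\epsilon$ along some sequence $\epsilon\downarrow0$, then $\operatorname{tr}N^{j-1}B$ is real and nonpositive for $j=2$ and zero for $j\ge3$. We determine how far this extends to Hilbert space, in the scale of Schatten classes. Let $N\in S_p$ be quasinilpotent, $0<p\le1$, and let the perturbation be analytic in $S_r$, $1\le r\le\infty$. The $j$th condition is necessary for all such families if and only if $p<1$ and $(j-1)/p+1/r\ge j$. In every other case it fails for a linear pencil with $N^{j+1}=0$.

If the bound holds on an interval rather than a sequence, then all the conditions hold for every quasinilpotent $N$ of trace class, and this fails for every $p>1$. For suitably normalized $n\times n$ pencils and $j\ge3$, we also show that the bound at a single $\epsilon$ begins to enforce the $j$th condition at the scale $\epsilon=n^{-j/(j-1)}$.

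## 1 Introduction

We consider analytic families of operators on a separable complex Hilbert space. Let $s_k(X)$ be the singular values of $X$. For $p<\infty$, let $S_p$ be the class of operators with $\|X\|_p=(\sum s_k(X)^p)^{1/p}<\infty$, and let $S_\infty$ consist of all bounded operators. A *family of type* $(p,r)$ is
$$A(\epsilon)=N+E(\epsilon),\qquad E(0)=0,\qquad B=E'(0),$$
where $N\in S_p$ has spectrum $\{0\}$ and $E$ is analytic near $0$ with values in $S_r$. Write $\Sigma(\epsilon)$ for the spectrum of $A(\epsilon)$, and define the spectral abscissa
$$\alpha(\epsilon)=\max\{\operatorname{Re}\lambda:\lambda\in\Sigma(\epsilon)\}.$$
We study the consequences of the bound
$$\alpha(\epsilon)\le\delta\epsilon,\tag{1}$$
where $\delta\ge0$ is a constant.

For $n\times n$ matrices, Burke and Overton [2, Lemma 4] showed that (1), on some sequence $\epsilon_\nu\downarrow0$, implies $\operatorname{Re}\operatorname{tr}B\le n\delta$ together with
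$$(T_2)\quad \operatorname{tr}NB\in(-\infty,0],\qquad\qquad (T_j)\quad \operatorname{tr}N^{j-1}B=0\quad(j\ge3).$$
The first inequality involves $n$, and we shall not consider it. The conditions $(T_j)$ do not involve $n$, and they make sense whenever $N\in S_1$. One might therefore expect them to hold in that generality.

Instead, each has its own threshold. For $0<p\le1\le r\le\infty$, we prove that (1) on a sequence implies $(T_j)$ for all families of type $(p,r)$ if and only if
$$p<1\qquad\text{and}\qquad\frac{j-1}{p}+\frac1r\ge j\tag{2}$$
(Theorems 1 and 4). For bounded perturbations, the conditions are thus lost one at a time as $p$ passes $\frac12,\frac23,\frac34,\dots$. For trace class perturbations they are all lost at $p=1$. The counterexamples are linear pencils, and their traces up to order $j$ can be prescribed freely.

These thresholds depend on the fact that (1) is assumed only on a sequence. For matrices this is immaterial, since the Puiseux expansions turn a sequence into an interval, after enlarging $\delta$. For operators it is decisive: Theorem 2 shows that (1) on an interval gives every $(T_j)$ for every family of type $(1,\infty)$. Theorem 3 locates the same exponents in the matrix problem.

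A simple example shows why we stop at $p=1$. Write $uv^*$ for the operator $x\mapsto\langle x,v\rangle u$. If $W$ is quasinilpotent, then $1/w$ belongs to the spectrum of $W+\epsilon uv^*$ exactly when
$$\epsilon\sum_{b\ge1}\langle W^{b-1}u,v\rangle w^b=1.\tag{3}$$
On $L^2(0,1)$ take
$$(Nx)(t)=-\int_0^tx,\qquad (Bx)(t)=i\int_0^1x.\tag{4}$$
The Volterra operator $N$ lies in $S_p$ for every $p>1$. We have $\operatorname{tr}N^{j-1}B=i(-1)^{j-1}/j!$, so every $(T_j)$ fails. Yet (3) reads $i\epsilon(1-e^{-w})=1$, which has no solution with $\operatorname{Re}w\ge0$ when $|\epsilon|<1/2$. Hence $\alpha(\epsilon)=0$ for these $\epsilon$.

The nonderogatory matrix case goes back to Levantovskii [10]. The later theory, including [1, 3, 4, 8], is finite dimensional. The closest infinite dimensional result that we know belongs to function theory. In a line of work begun by Edrei [6], Kobayashi [9] proved the following. If $f$ is entire of minimal exponential type, and the roots of $f=c_\nu$ lie in a fixed half-plane for an unbounded sequence $c_\nu$, then $f$ is a polynomial of degree at most two. By (3), this gives $(T_j)$, $j\ge3$, for pencils with $N\in S_1$, $B$ of rank one, and $\alpha(\epsilon_\nu)=0$ exactly. Theorem 4 shows that even $\alpha(\epsilon_\nu)\le\epsilon_\nu^{\,\nu}$ is not enough in that setting.

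## 2 Zeros of Analytic Functions

Puiseux series are not available here, so we work with power sums. The first lemma is a sum of squares argument in the tradition of Pólya [11]. The factorization in the second is Landau's; see [12, §3.9].

**Lemma 1** *Suppose that $\lambda_1,\dots,\lambda_k\in\mathbb C$ satisfy*
$$\sum\max(\operatorname{Re}\lambda_i,0)\le h,\qquad\Big|\sum\lambda_i\Big|\le h,\qquad\Big|\sum\lambda_i^2\Big|\le h^2.$$
*Then $\sum|\lambda_i|^b\le(5h)^b$ for all $b\ge2$.*

**Proof** The first two inequalities give $\sum|\operatorname{Re}\lambda_i|\le3h$. Hence
$$\sum|\lambda_i|^2=2\sum(\operatorname{Re}\lambda_i)^2-\operatorname{Re}\sum\lambda_i^2\le19h^2,$$
and $\sum|\lambda_i|^b\le(\sum|\lambda_i|^2)^{b/2}$. □

**Lemma 2** *Let $g$ be analytic on $|w|\le R$, with $g(0)=1$ and $|g|\le e^M$, where $M\ge1$. Write $-\log g=\sum_{b\ge1}\sigma_bw^b/b$ near $0$. Let $\lambda_1,\dots,\lambda_k$ be the reciprocals of the zeros of $g$ in $|w|\le R/2$, with multiplicity. Then*
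$$\Big|\sigma_b-\sum_i\lambda_i^b\Big|\le2bM(2/R)^b.\tag{5}$$
*If moreover $\operatorname{Re}\lambda_i\le\delta/R$ for all $i$, then*
$$|\sigma_b|\le C(b,\delta)\big(M/R+|\sigma_1|+|\sigma_2|^{1/2}\big)^b.\tag{6}$$

**Proof** On $|w|=R$ we have $|1-\lambda_iw|\ge1$. So $g_1=g/\prod(1-\lambda_iw)$ is bounded by $e^M$ on the disk, and it has no zeros in $|w|\le R/2$. Carathéodory's inequality states that if $\psi=\sum_{b\ge1}\psi_bw^b$ has real part at most $M$ on $|w|<R'$, then $|\psi_b|\le2M/R'^b$. Applied to $\log g_1$, it gives (5).

Let $h_0$ be the expression in parentheses in (6). Since $M\ge1$, the right side of (5) is at most $2b(2h_0)^b$. Jensen's formula gives $k\le2M$. Therefore Lemma 1 applies with $h=(2\delta+5)h_0$, and (6) follows from (5). □

The next notion replaces the first edge of the Newton diagram. For $\gamma\ge0$, say that
$$G(\epsilon,w)=1+\sum_{a,b\ge1}c_{ab}\epsilon^aw^b$$
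has *slope at least* $\gamma$ if $c_{ab}=0$ whenever $a<\gamma b$. Equivalently, $\log G$ contains only monomials with $a\ge\gamma b$.

**Lemma 3** *Let $G$ have slope at least $\gamma$ and be analytic and bounded by $e^M$ on $|\epsilon|\le t$, $|w|\le T$. If $0<\kappa\le1$, $|\epsilon|\le\kappa t/2$ and $|w|\le\kappa^{-\gamma}T/2$, then*
$$|c_{ab}\epsilon^aw^b|\le e^M2^{-a-b}.$$
*In particular, the series converges there, and its sum has modulus at most $2e^M$.*

**Proof** Use Cauchy's estimate $|c_{ab}|\le e^Mt^{-a}T^{-b}$ and the inequality $\kappa^{a-\gamma b}\le1$. □

The examples will be built from the polynomials
$$\chi_n(z)=\frac{1-(1-z/n)^n}{z}=\frac1n\sum_{i=0}^{n-1}(1-z/n)^i,$$
which have degree $n-1$ and satisfy $\chi_n(0)=1$. Write $f\ll g$ if each Taylor coefficient of $f$ is bounded in modulus by the corresponding coefficient of $g$.

**Lemma 4** *We have $\chi_n\ll e^z$. If $0<h\le1$, $|1+\lambda|\ge1+h/n$ and $z=h/\lambda$, then $|\chi_n(z)|\le2$ and $|z\chi_n(z)|\le3$.*

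**Proof** The first statement holds because $(1-z/n)^i\ll e^z$ for $i\le n$. Put $c=h/n$. The hypothesis on $\lambda$ says that $2\operatorname{Re}\lambda\ge2c+c^2-|\lambda|^2$, whence $|\lambda-c|^2\le(1+c)|\lambda|^2$. Thus $|1-z/n|^i\le(1+c)^{n/2}<2$ for $i\le n$, and both bounds follow. □

## 3 Eigenvalues of Operators

Let $A$ have type $(p,r)$, with $0<p\le1\le r\le\infty$. A positive rescaling of $\epsilon$ changes $\delta$ but does not affect $(T_j)$. We may therefore assume that
$$E(\epsilon)=\sum_{i\ge1}\epsilon^iB_i,\qquad\|B_i\|_r\le8^{-i}.\tag{7}$$
Define
$$\tau_b(\epsilon)=\operatorname{tr}\big(A(\epsilon)^b-E(\epsilon)^b\big),\qquad\omega(T)=\sum_k\log\big(1+2Ts_k(N)\big).$$
As $T\to\infty$, we have both $\omega(T)=o(T)$ and $\omega(T)=O(T^p)$. The $\tau_b$ are analytic. A quasinilpotent trace class operator has trace zero, by Lidskii's theorem, so
$$\tau_1\equiv0,\qquad\tau_b(0)=0,\qquad\tau_b'(0)=b\operatorname{tr}N^{b-1}B\quad(b\ge2).\tag{8}$$
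Let $\operatorname{ord}\tau_b$ be the order of vanishing at $0$, possibly infinite, and set
$$\gamma(A)=\inf_b\frac{\operatorname{ord}\tau_b}{b}.$$

In place of the characteristic polynomial we use a perturbation determinant [7, Chapter IV]. As in [5], it is useful to split off a finite rank part. Let $0<\theta\le1$, and let $P$ be an orthogonal projection of finite rank such that
$$\|(I-P)B_i\|\le\theta4^{-i}\qquad(i\ge1).\tag{9}$$
The choice $P=0$, $\theta=1$ is always allowed. With $F(\epsilon)=(I-P)E(\epsilon)$, define
$$D_P(\epsilon,w)=\det\big[(I-wA)(I-wF)^{-1}\big]=\det\big[I-w(N+PE)(I-wF)^{-1}\big].$$

**Lemma 5** *On $\Omega=\{|\epsilon|<2,\ \theta|\epsilon w|<2\}$, the function $D_P$ is the sum of its Taylor series, and it vanishes exactly when $w\ne0$ and $1/w\in\Sigma(\epsilon)$. Near the origin,*
$$-\log D_P=\sum_{b\ge1}\operatorname{tr}(A^b-F^b)\,w^b/b,\tag{10}$$
*and $D_P$ has slope at least $\min(\gamma(A),1)$. If $|\epsilon|\le1$ and $\theta|\epsilon w|\le1$, then*
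$$\log|D_P|\le\omega(|w|)+(\operatorname{rank}P)\log\big(1+2|w|(\|N\|+1)\big).\tag{11}$$

**Proof** For $|\epsilon|\le2$ we have $\|F\|\le\theta|\epsilon|/2$. So $I-wF$ is invertible on $\Omega$, which is a union of bidisks centered at the origin. This gives the first assertion.

Formula (10) is the standard expansion of a perturbation determinant. It follows from
$$-\partial_w\log D_P=\operatorname{tr}\big[A(I-wA)^{-1}-F(I-wF)^{-1}\big].$$
Since $E^b-F^b=\sum_{i<b}E^i(PE)F^{b-1-i}$, we have
$$|\operatorname{tr}(A^b-F^b)-\tau_b(\epsilon)|\le b(\operatorname{rank}P)|\epsilon|^b\qquad(|\epsilon|\le1),\tag{12}$$
which gives the slope.

For (11), use $|\det(I+X)|\le\prod(1+s_k(X))$ and $\|(I-wF)^{-1}\|\le2$. The first $\operatorname{rank}P$ singular values of $N+PE$ are at most $\|N\|+1$, and $s_{k+\operatorname{rank}P}(N+PE)\le s_k(N)$. □

We can now reduce each trace condition to a bound on $\gamma(A)$.

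**Lemma 6** *Let $j\ge2$. Suppose that (1) holds on a sequence $\epsilon_\nu\downarrow0$ and that $\gamma(A)\ge1/j$. Then $(T_j)$ holds, and the spectral radius of $A(\epsilon)$ is $O(|\epsilon|^{1/j})$ for complex $\epsilon\to0$.*

**Proof** Take $P=0$, $\theta=1$, and let $c_{ab}$ be the coefficients of $D_0$. Fix $T\ge1$. For small $s\ne0$, apply Lemma 3 with $\gamma=1/j$, $t=1/T$, $M=\omega(T)$ and $\kappa=2T|s|^j$. It shows that the terms of
$$D_0(s^j,z/s)=1+\sum c_{ab}s^{ja-b}z^b$$
are bounded by $e^{\omega(T)}2^{-a-b}$ for $|z|\le T^{1/2}/4$. Since $T$ is arbitrary, as $s\to0$ these functions converge locally uniformly to the entire function
$$\Phi(z)=1+\sum_{a\ge1}c_{a,ja}z^{ja}.$$
Moreover,
$$\max_{|z|\le R}\log|\Phi|\le1+\omega(16R^2)=o(R^2).\tag{13}$$
As $\Phi(0)=1$, the functions $D_0(s^j,z/s)$ have no zeros in a fixed disk about $0$ for small $s$. This is the bound on the spectral radius.

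Suppose that $\Phi(z_0)=0$ with $\operatorname{Re}z_0>0$. Hurwitz's theorem then gives points $\epsilon_\nu^{1/j}/z_\nu\in\Sigma(\epsilon_\nu)$ with $z_\nu\to z_0$, contrary to (1). Now the zero set of $\Phi$ is invariant under rotation by $2\pi/j$. It is therefore empty if $j\ge3$, and purely imaginary if $j=2$.

Apply (5) to $\Phi$ with $b=j$. By (8) and (10), $\sigma_j=j\operatorname{tr}N^{j-1}B$. The sum $\sum\lambda_i^j$ is zero if $j\ge3$, and real and nonpositive if $j=2$. By (13), the error tends to zero as $R\to\infty$. □

## 4 The Spectral Abscissa

Put
$$\Lambda(\gamma)=\frac{1-\gamma}{p}+\frac\gamma r.$$
This function is affine and nonincreasing. Condition (2) says that $\Lambda(0)>1$ and $\Lambda(1/j)\ge1$, which is equivalent to $\Lambda>1$ on $[0,1/j)$.

**Theorem 1** *Let $0<p\le1\le r\le\infty$ and $j\ge2$ satisfy (2). If a family of type $(p,r)$ satisfies (1) on a sequence $\epsilon_\nu\downarrow0$, then $(T_j)$ holds, and the spectral radius of $A(\epsilon)$ is $O(|\epsilon|^{1/j})$.*

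**Proof** By Lemma 6 it is enough to exclude $\gamma:=\gamma(A)<1/j$. We show that such a slope would improve itself. We would have
$$\eta:=p(\Lambda(\gamma)-1)>0,\qquad\gamma':=\min(\gamma+\eta/4,\,1/2)>\gamma.$$
Let $\xi$ be a small member of the sequence. Implied constants below are independent of $\xi$. Put
$$T=\xi^{-1/2},\qquad\theta=T^{-p/r},\qquad t=1/(\theta T)\in[1/T,1].$$

If $r=\infty$, take $P=0$. Otherwise (7) shows that $B_i$ has at most $\theta^{-r}2^{-i}$ singular values greater than $\theta4^{-i}$. Let $P$ project onto the span of the corresponding left singular vectors, over all $i$. In both cases (9) holds and $\operatorname{rank}P\le T^p$. By (11),
$$\log|D_P|\le CT^p\log T\qquad(|\epsilon|\le t,\ |w|\le T).$$

Apply Lemma 3 with $\kappa=2\xi/t\le2\xi^{1/2}$. The resulting radius is
$$R=\kappa^{-\gamma}T/2=2^{-1-\gamma}\xi^{-\gamma}T^{p+\eta}.$$
Since $p+\eta=1-\gamma+\gamma p/r\le1$ and $\gamma<1/2$, we have $R\le1/\xi$. Thus $g(w)=D_P(\xi,w)$ is analytic on $|w|\le R$ and bounded there by $e^M$, where $M=O(T^p\log T)$. We may take $M\ge T^p$. Observe that
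$$M/R=O\big(\xi^{\gamma+\eta/2}\log(1/\xi)\big)=O(\xi^{\gamma'}).$$

The reciprocals of the zeros of $g$ belong to $\Sigma(\xi)$, so their real parts are at most $\delta\xi\le\delta/R$. By (10) and (12), the numbers $\sigma_b$ of Lemma 2 satisfy
$$|\sigma_b-\tau_b(\xi)|\le bM/R^b=O(\xi^{b\gamma'}).$$
By (8), $|\sigma_1|+|\sigma_2|^{1/2}=O(\xi^{\gamma'})$. Hence (6) gives $\tau_b(\xi)=O(\xi^{b\gamma'})$ along the sequence, for each fixed $b$. As $\tau_b$ is analytic, $\operatorname{ord}\tau_b\ge b\gamma'$. So $\gamma(A)\ge\gamma'$, a contradiction. □

On an interval we can use potential theory instead.

**Theorem 2** *If a family of type $(1,\infty)$ satisfies (1) for all small $\epsilon>0$, then $(T_j)$ holds for every $j\ge2$, and the spectral radius of $A(\epsilon)$ is $O(|\epsilon|^{1/2})$. The class $S_1$ cannot be replaced by any $S_p$ with $p>1$, even for pencils with $B$ of rank one.*

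**Proof** The last statement is example (4). For the first, rescale so that (7) holds and (1) is valid on $[0,1]$.

Vesentini's theorem [13] states that the logarithm of the spectral radius of an analytic operator function is subharmonic. Applied to $e^{A(\epsilon)}$, it shows that $\alpha$ is subharmonic. The subharmonic function $\alpha(s^2)-\delta\operatorname{Re}s^2$ is nonpositive on $[-1,1]$, and is at most some $K_0>0$ on the closed unit disk. By the maximum principle, on the upper half disk it is at most
$$\frac{2K_0}{\pi}\arg\frac{1+s}{1-s}\le\frac{4K_0}{\pi}|s|.$$
Hence there is $K\ge1$ such that
$$\alpha(\epsilon)\le K|\epsilon|^{1/2}\qquad\text{for all complex }|\epsilon|<1.\tag{14}$$

Write $D_0=1+\sum_{a\ge1}d_a(w)\epsilon^a$ and $\log D_0=\sum_{a\ge1}f_a(w)\epsilon^a$. For $T\ge1$, Cauchy's estimate and (11) give $|d_a(w)|\le T^ae^{\omega(T)}$ on $|w|\le T$. Each $f_a$ is a polynomial in $d_1,\dots,d_a$, so it is entire of minimal exponential type.

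Let $\operatorname{Re}w\ge1$ and $x=\operatorname{Re}(1/w)$, so that $|w|^{-2}\le x\le|w|^{-1}$. On the disk $|\epsilon|<(x/K)^2$ we have $|\epsilon w|\le1$, and (14) gives $\alpha(\epsilon)<x$. Thus $D_0(\cdot,w)$ has no zeros there. By (11) and Carathéodory's inequality,
$$|f_a(w)|\le2\omega(|w|)(K/x)^{2a}.\tag{15}$$
In particular, $f_a$ is polynomially bounded on the line $\operatorname{Re}w=1$. The Phragmén–Lindelöf theorem extends a polynomial bound to both sides of the line, so $f_a$ is a polynomial.

For real $w\to+\infty$, (15) gives $f_a(w)=o(w^{2a+1})$, whence $\deg f_a\le2a$. By (10) this says that $\gamma(A)\ge1/2$. Lemma 6 now applies for every $j\ge2$. □

We turn to matrices, and ask how small $\epsilon$ must be before (1), at that single value, nearly forces $(T_j)$. Let $\mu_j(n,\epsilon)$ be the supremum of $|\operatorname{tr}N^{j-1}B|$ over $n\times n$ matrices such that $N$ is nilpotent, $\|N\|\le1$, $\|B\|_1\le1$, and every eigenvalue of $N+\epsilon B$ has real part at most $\epsilon$.

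**Theorem 3** *For $j\ge3$ there are $c_j,C_j>0$ such that, for $n\ge j$ and $0<\epsilon\le1$,*
$$c_j\min(1,n^j\epsilon^{j-1})\le\mu_j(n,\epsilon)\le C_j(n^j\epsilon^{j-1}+\epsilon^{1/2}).$$
*Hence $\mu_j(n,\epsilon_n)\to0$ as $n\to\infty$ if and only if $\epsilon_n=o(n^{-j/(j-1)})$.*

**Proof** The eigenvalues of $N+\epsilon B$ satisfy the hypotheses of Lemma 1 with $h=n\epsilon+2\epsilon^{1/2}$. Their $j$th power sum differs from $j\epsilon\operatorname{tr}N^{j-1}B$ by at most $2^j\epsilon^2$. This gives the upper bound.

For the lower bound put
$$m=\lfloor n/j\rfloor,\qquad h=\min\Big(m\epsilon,\frac1{2j}\Big),\qquad t=\frac{\min(1,h^j/\epsilon)}{4^j\,j!}.$$
The polynomial $f(w)=tw^j\chi_m(hw)^j=\sum f_bw^b$ has degree at most $n$. Let $Ne_1=0$, $Ne_{i+1}=e_i/i$, and $B=ue_1^*$ with $u_b=(b-1)!f_b$. Then $\operatorname{tr}N^{j-1}B=t$, and (3) reads $\epsilon f(w)=1$. By Lemma 4,
$$\|B\|_1\le\sum|u_b|\le t\sum_{k\ge0}\frac{(j+k-1)!}{k!}2^{-k}=t(j-1)!\,2^j\le1.$$
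If $\operatorname{Re}\lambda\ge\epsilon$, then $|1+\lambda|\ge1+h/m$, and the same lemma gives $|\epsilon f(1/\lambda)|\le\epsilon t(3/h)^j<1$. So $\lambda$ is not an eigenvalue. Finally, $m\ge n/(2j)$ gives $t\ge c_j\min(1,n^j\epsilon^{j-1})$. □

## 5 The Spectral Radius

Let $\rho(\epsilon)$ be the spectral radius of $I+A(\epsilon)$. Since $\alpha(\epsilon)\le\rho(\epsilon)-1$, the conclusions of Theorems 1 and 2 also follow from the hypothesis $\rho(\epsilon)\le1+\delta\epsilon$. We construct the counterexamples under this stronger hypothesis, so that they serve for both functions.

**Theorem 4** *Let $0<p\le1\le r\le\infty$ and $j\ge2$, and suppose that (2) fails. For any $t_2,\dots,t_j\in\mathbb C$ there are a pencil $N+\epsilon B$ of type $(p,r)$ and a sequence $\epsilon_\nu\downarrow0$ such that*
$$N^{j+1}=0,\qquad\operatorname{tr}N^{i-1}B=t_i\quad(2\le i\le j),\qquad\alpha(\epsilon_\nu)\le\rho(\epsilon_\nu)-1\le\epsilon_\nu^{\,\nu}.$$
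*If $p=1$, the requirement $N^{j+1}=0$ may be replaced by the requirement that $B$ have rank one.*

The operator $N$ will be a direct sum of short weighted Jordan blocks. One part of $B$ links them into a single infinite chain. The other part has rank one and is chosen by Baire's theorem.

**Proof** *The chain.* Since (2) fails and $\Lambda$ is nonincreasing, we can choose $\gamma\in[\frac1{j+1},\frac1j)$ with $\Lambda(\gamma)\le1$. For the last statement of the theorem, take $\gamma=0$ instead. Put
$$a(b)=1+\lfloor\gamma b\rfloor,\qquad\mathcal I=\{i\ge1:a(i+1)>a(i)\},\qquad\ell_i=i\log^2(i+2).$$
Then $\gamma b<a(b)\le\gamma b+1$, and $a(b)=1$ for $b\le j$. The $\ell_i$ increase, exceed $1$, and satisfy $\sum1/\ell_i<\infty$. Define $N$ and $S$ on $\ell^2$ by $Ne_1=Se_1=0$ and
$$\begin{aligned}Ne_{i+1}&=\ell_i^{-1/p}e_i,&Se_{i+1}&=0&&(i\notin\mathcal I),\\ Ne_{i+1}&=0,&Se_{i+1}&=\ell_i^{-1/r}e_i&&(i\in\mathcal I).\end{aligned}$$
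Thus $N\in S_p$ and $S\in S_r$. If $\gamma\ge1/(j+1)$, each level set of $a$ has at most $j+1$ elements, so $N^{j+1}=0$. If $\gamma=0$, then $S=0$.

Since $2\gamma<1$, the set $\mathcal I$ contains no two consecutive integers. For $|\epsilon|\le1$, the weighted shift $W=N+\epsilon S$ therefore satisfies $\|W^{2k}\|\le1/k!$, and is quasinilpotent.

Let $\pi_b$ be the product of the first $b-1$ weights of $N+S$. Exactly $a(b)-1$ of these belong to $S$, so
$$1/\pi_b\le\ell_b^{\,(b-a(b))/p+(a(b)-1)/r}\le\ell_b^{\,b\Lambda(\gamma)}\le\ell_b^{\,b}.\tag{16}$$
For $u\in\ell^2$ put $B_u=S+ue_1^*$. By (3), $1/w$ is in the spectrum of $N+\epsilon B_u$ exactly when
$$f_u(\epsilon,w):=\sum_{b\ge1}u_b\pi_b\epsilon^{a(b)}w^b=1.\tag{17}$$
The operator $N^{i-1}S$ has zero diagonal, so $\operatorname{tr}N^{i-1}B_u=\pi_iu_i$ for $2\le i\le j$.

*Reduction to a density statement.* Consider the complete metric space
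$$X=\{u\in\ell^2:u_1=1,\ \pi_iu_i=t_i\text{ for }2\le i\le j\}.$$
Let $U_\nu$ be the set of $u\in X$ such that, for some $\epsilon\in(0,1/\nu)$, the spectral radius of $I+N+\epsilon B_u$ is less than $1+\epsilon^\nu$. This set is open, because the spectral radius is upper semicontinuous. We show that it is dense. Baire's theorem then gives $u\in\bigcap U_\nu$, and $B=B_u$ proves the theorem after we pass to a decreasing subsequence of the values of $\epsilon$.

Fix $\nu$. It suffices to approximate a vector $u\in X$ supported in $\{1,\dots,d\}$. Choose $\beta>0$ and an integer $L$ with
$$\gamma+2\beta<\min_{b\le d}\frac{a(b)}b,\qquad L\ge\max(j,1/\beta).$$
For small $\epsilon>0$ put $h=\epsilon^{\gamma+2\beta}$ and $n=\lceil\epsilon^{-\nu}\rceil$. Then $f_u(\epsilon,w)=g_\epsilon(hw)$, where
$$g_\epsilon(z)=\sum_{b=1}^du_b\pi_b\epsilon^{a(b)-(\gamma+2\beta)b}z^b.$$
The coefficients of $g_\epsilon$ tend to zero with $\epsilon$. Define
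$$\phi=\big(1-(1-\chi_n)^L\big)^d,\qquad g_\epsilon(z)\big(\phi(z)-1\big)=\sum_bq_bz^b.$$
Since $\phi=1+O(z^L)$, we have $q_b=0$ unless $L<b\le dLn$. Hence
$$v_b=u_b+\frac{q_bh^b}{\pi_b\epsilon^{a(b)}}$$
defines a vector $v\in X$. At the chosen value of $\epsilon$ it satisfies
$$f_v(\epsilon,w)=g_\epsilon(hw)\,\phi(hw).\tag{18}$$

*The vector $v$ lies in $U_\nu$.* Let $|1+\lambda|\ge1+h/n$ and $z=h/\lambda$. Lemma 4 gives $|1-\chi_n(z)|\le3$, so $|\phi(z)|\le3^{Ld}|\chi_n(z)|^d$. By the same lemma,
$$|z^i\phi(z)|\le3^{(L+1)d}\qquad(0\le i\le d).$$
This bound is independent of $\epsilon$. For small $\epsilon$, (18) therefore gives $|f_v(\epsilon,1/\lambda)|<1$ for all such $\lambda$. By (17), the spectral radius of $I+N+\epsilon B_v$ is at most $1+h/n<1+\epsilon^\nu$.

*The vector $v$ is close to $u$.* Lemma 4 gives
$$1-(1-\chi_n)^L\ll1+(e^z-1)^L\ll e^{Lz}.$$
Also $g_\epsilon\ll e^z$ for small $\epsilon$. Thus $|q_b|\le(dL+1)^b/b!$. For $b>L$ we have $h^b\epsilon^{-a(b)}\le\epsilon^{2\beta b-1}\le\epsilon^{\beta b}$. Using (16) and $b^b\le e^bb!$, we obtain
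$$|v_b-u_b|\le\big[e(dL+1)\,\epsilon^\beta\log^2(dLn+2)\big]^b\qquad(L<b\le dLn).$$
The bracket tends to zero with $\epsilon$, because $\log n=O(\log(1/\epsilon))$. Hence $v\to u$ in $\ell^2$, and $U_\nu$ is dense. □

**Remark.** The nilpotency index $j+1$ is the least for which $(T_j)$ can fail. Indeed, $N^j=0$ forces $(T_j)$ for every family of type $(1,\infty)$ that satisfies (1) on a sequence. To see this, expand $\tau_b$ into traces of words in $N$ and $E$. By cyclicity, a word with fewer than $b/j$ letters $E$ has trace zero. Hence $\gamma(A)\ge1/j$, and Lemma 6 applies.
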